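\documentclass[leqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\pc}{\mathrm{pc}}
\newcommand{\for}{\,|\,}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\subreg}{subreg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inT}{int}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\centerline{\bf\Large Strong Metric Subregularity and the Polyconvex Hull}
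\smallskip
\centerline{\bf\Large of the Bouligand Jacobian}
\bigskip\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Cibulka, Dontchev and Kruger proved that a Lipschitz function $f:\R^n\to\R^m$ is strongly metrically subregular at a point if the convex hull of its Bouligand Jacobian there consists of injective matrices, and that no hull is needed if $f$ is semismooth. We ask whether, for general Lipschitz functions, the convex hull can be replaced by the smaller polyconvex hull, which takes the minors of the Jacobians into account. We answer the question in all dimensions, together with its counterpart for metric regularity. For $n\le m$, injectivity of the matrices in the polyconvex hull guarantees strong subregularity if and only if $n=1$ or $n=m=2$. For $m\le n$, their surjectivity guarantees metric regularity if and only if $m\le2$. The positive statements hold for sums $f+F$ with a set-valued mapping $F$ and come with estimates of the moduli. The negative statements apply also to the quasiconvex and rank-one convex hulls. In particular, we construct a compact polyconvex set of invertible $3\times3$ matrices which contains all Jacobians of a Lipschitz function that is not open, and of another one that has a nonisolated zero. As an application of the positive part, we obtain a determinantal condition for strong subregularity of variational inequalities whose data need not be semismooth.
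\end{abstract}

\section{Introduction}

The local behavior of a smooth function can be read off from its Jacobian. An invertible Jacobian gives strong regularity, a surjective one gives metric regularity, and an injective one gives strong subregularity; see \cite[Proposition 1.2]{CDK}. A function that is only Lipschitz continuous has a whole set of limiting Jacobians, and it is not enough to test these matrices one by one. The usual remedy is to test their convex hull. In this paper we study whether a smaller hull will do.

We begin with notation. Vectors carry the Euclidean norm and matrices the operator norm. The closed ball with center $x$ and radius $r$ is $\ball_r(x)$, the convex hull is denoted by $\co$, and ``smooth'' means $C^\infty$. Consider $F:\R^n\rightrightarrows\R^m$ and $(\bx,\by)\in\gph F$. The mapping $F$ is \emph{strongly (metrically) subregular} at $\bx$ for $\by$ if, for some $\kappa\ge0$,
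\[
\|x-\bx\|\le\kappa\, d(\by,F(x))\quad\text{for all $x$ near $\bx$}.
\]
This forces $\bx$ to be isolated in $F^{-1}(\by)$. The mapping is \emph{metrically regular} at $\bx$ for $\by$ if its graph is locally closed at $(\bx,\by)$ and, for some $\kappa\ge0$,
\[
d(x,F^{-1}(y))\le\kappa\, d(y,F(x))\quad\text{for all $(x,y)$ near $(\bx,\by)$}.
\]
This forces the image of each neighborhood of $\bx$ to be a neighborhood of $\by$. The infima of the admissible constants are denoted by $\subreg(F;\bx\for\by)$ and $\reg(F;\bx\for\by)$. Finally, $F$ is \emph{strongly regular} if $F^{-1}$ has a single-valued Lipschitz localization around $\by$ for $\bx$. For functions we omit $\by$.

Let $f:\R^n\to\R^m$ be Lipschitz continuous around $\bx$. Its \emph{Bouligand Jacobian} $\partial_Bf(\bx)$ is the compact set of all limits of Jacobians $\nabla f(x_k)$ at points of differentiability $x_k\to\bx$. Clarke's Jacobian is $\partial_Cf(\bx)=\co\partial_Bf(\bx)$. The three parts of the following theorem come, respectively, from Clarke \cite{Cl}, from Pourciau \cite{Po} (see \cite{CDV} for the form stated here), and from Cibulka, Dontchev and Kruger \cite[Theorem 3.4]{CDK}.

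\begin{theorem}\label{clarke}
If all matrices in $\partial_Cf(\bx)$ are invertible, then $f$ is strongly regular at $\bx$. If they are all surjective, then $f$ is metrically regular at $\bx$. If they are all injective, then $f$ is strongly subregular at $\bx$.
\end{theorem}

The last two statements extend to sums $f+F$, see \cite{CDV} and \cite[Corollary 3.2]{CDK}. The assumption is then imposed on each of the partial linearizations
\begin{equation}\label{HA}
H_A(x):=f(\bx)+A(x-\bx)+F(x)
\end{equation}
with $A\in\partial_Cf(\bx)$.

Two ways of avoiding the convex hull are known. One is to assume semismoothness, in which case it suffices for strong subregularity to test $\partial_Bf(\bx)$. This is \cite[Corollary 3.6]{CDK}; it is related to work of Gowda \cite{Go} and was extended to set-valued mappings by Gfrerer and Outrata \cite{GO,GO2}. The other comes from geometric function theory. It rests on Reshetnyak's theorem that nonconstant quasiregular mappings are open and discrete, and is due to Martio and V\"ais\"al\"a \cite[Corollary 2.13]{MV}; see also \cite{Lu}.

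\begin{theorem}\label{bld}
Let $h:\R^n\to\R^n$ be Lipschitz continuous around $\bx$, and suppose that $\det\nabla h\ge c$ almost everywhere near $\bx$ for some $c>0$. Then $h$ is strongly subregular at $\bx$.
\end{theorem}

Such functions are said to have bounded length distortion; the case $n=1$ is elementary. Theorem~\ref{bld} applies, for instance, to the planar spiral $z\mapsto ze^{i\log|z|}$ at the origin. This function is not semismooth, and its Clarke Jacobian contains the zero matrix.

The hypotheses of Theorems~\ref{clarke} and \ref{bld} have a natural common weakening. Let $M(A)$ be the list of all minors of a matrix $A$, including its entries. The \emph{polyconvex hull} of a compact set $\cK\subset\R^{m\times n}$, a standard object in the calculus of variations \cite{Da,Mu}, is
\[
\cK^\pc:=\{A\in\R^{m\times n}\mid M(A)\in\co M(\cK)\}.
\]
Thus a convex combination of matrices is admitted only if the minors combine in the same way. We call
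\[
\partial_\pc f(\bx):=(\partial_Bf(\bx))^\pc
\]
the \emph{polyconvex Jacobian}. It lies between $\partial_Bf(\bx)$ and $\partial_Cf(\bx)$, and it inherits from $\partial_Bf(\bx)$ any lower bound for the determinant. So it consists of injective matrices under either of the two hypotheses, and one may ask whether this alone implies strong subregularity. Our main result answers this question and the corresponding ones for the other two regularity properties.

\begin{theorem}\label{main}
Fix $n$ and $m$, and consider the following implications in the class of all functions $f:\R^n\to\R^m$ that are Lipschitz continuous around $\bx$.
\begin{itemize}
\item[\rm(i)] For $m=n$, invertibility of all matrices in $\partial_\pc f(\bx)$ implies strong regularity of $f$ at $\bx$ if and only if $n=1$.
\item[\rm(ii)] For $m\le n$, surjectivity of all matrices in $\partial_\pc f(\bx)$ implies metric regularity of $f$ at $\bx$ if and only if $m\le2$.
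\item[\rm(iii)] For $n\le m$, injectivity of all matrices in $\partial_\pc f(\bx)$ implies strong subregularity of $f$ at $\bx$ if and only if $n=1$ or $n=m=2$.
\end{itemize}
\end{theorem}

Part (i) follows from a classical example and is included for comparison. Parts (ii) and (iii) appear to be new. They are not transposes of each other: the surjectivity test is valid from $\R^3$ to $\R^2$, while the injectivity test fails from $\R^2$ to $\R^3$. The quasiconvex, rank-one convex and lamination convex hulls are all contained in the polyconvex hull \cite{Mu}, so the negative statements rule out these hulls as well.

The closest earlier work concerns the structure of sets of gradients. Kirchheim and Sz\'ekelyhidi \cite{KS} proved that the essential range of the gradient of a Lipschitz function from a planar domain to $\R^2$ has a connected rank-one convex hull. If this hull contains no singular matrix, the determinant has one sign and Theorem~\ref{bld} applies. Hence the case $n=m=2$ of (iii) follows from known results, and what we add there is the statement for $f+F$. Iwaniec, Verchota and Vogel \cite{IVV} showed that, beyond the $2\times2$ case, the polyconvex hulls of the gradients on the two sides of a hyperplane need not be rank-one connected. Related examples of quasiregular curves that are constant on a half-space are given in \cite{HPP}. From these papers we take the idea of superposing oscillations on dyadic layers along an interface. Our task is different in that the hull of \emph{all} the Jacobians must avoid \emph{all} noninjective matrices. For $m=n$, Theorem~\ref{bld} shows that this has to be achieved while the determinant changes sign.

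Section~\ref{secpc} collects the basic properties of the polyconvex Jacobian. In Sections~\ref{secsub} and~\ref{secreg} we estimate the graphical derivative and the coderivative in terms of it, and deduce the positive results for $f+F$. Section~\ref{secex}, the main part of the paper, contains the counterexamples and completes the proof of Theorem~\ref{main}. Section~\ref{secvi} gives an application to variational inequalities.

\section{The polyconvex Jacobian}\label{secpc}

Let $\cK\subset\R^{m\times n}$ be nonempty and compact. Directly from the definition, $\cK^\pc$ is compact, $\cK\subset\cK^\pc\subset\co\cK$, and $(\cK^\pc)^\pc=\cK^\pc$. If $m=1$ or $n=1$, then $\cK^\pc=\co\cK$. A function of $A$ is called \emph{quasiaffine} if it is an affine function of $M(A)$. A lower bound for a quasiaffine function on $\cK$ remains valid on $\cK^\pc$.

Let $\mathcal T(A)=A_0+PAQ$ with fixed matrices $A_0,P,Q$ of compatible sizes. By multilinearity and the Cauchy--Binet formula, the minors of $\mathcal T(A)$ are quasiaffine in $A$. Therefore
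\begin{equation}\label{cov}
\mathcal T(\cK^\pc)\subset(\mathcal T(\cK))^\pc,\quad\text{with equality if $P$ and $Q$ are invertible.}
\end{equation}
We will also use the following consequence of the definition of $\partial_Bf(\bx)$:
\begin{equation}\label{usc}
d(\nabla f(x),\partial_Bf(\bx))\to0\quad\text{as $x\to\bx$ through points of differentiability.}
\end{equation}

Like Clarke's Jacobian, the polyconvex Jacobian is not affected by null sets.

\begin{lemma}\label{null}
Let $f$ be Lipschitz continuous on an open set $U\subset\R^n$, and let $\nabla f\in\cC$ almost everywhere in $U$, where $\cC\subset\R^{m\times n}$ is compact. Then $\partial_\pc f(x)\subset\cC^\pc$ for every $x\in U$.
\end{lemma}

\begin{proof}
Suppose that $f$ is differentiable at $x\in U$. As $t\downarrow0$, the functions $f_t(u)=(f(x+tu)-f(x))/t$ converge uniformly on the unit ball to $u\mapsto\nabla f(x)u$, and their Lipschitz constants stay bounded. By the weak continuity of minors \cite[Theorem 8.20]{Da}, the mean values of $M(\nabla f_t)$ over the ball converge to $M(\nabla f(x))$. These mean values lie in the compact convex set $\co M(\cC)$, so $\nabla f(x)\in\cC^\pc$. Since $\cC^\pc$ is closed and equals its own polyconvex hull, the claim follows.
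\end{proof}

\section{Conditions for strong subregularity}\label{secsub}

Recall that $v$ belongs to the \emph{graphical derivative} $DF(\bx\for\by)(u)$ if $\by+t_kv_k\in F(\bx+t_ku_k)$ for some $t_k\downarrow0$ and $(u_k,v_k)\to(u,v)$. By Rockafellar's criterion, in the form given in \cite[Theorem 5.1]{CDK}, a mapping $F:\R^n\rightrightarrows\R^m$ is strongly subregular at $\bx$ for $\by$ if and only if
\begin{equation}\label{rock}
0\in DF(\bx\for\by)(u)\ \Longrightarrow\ u=0,
\end{equation}
and then $\subreg(F;\bx\for\by)=\sup\{\|u\|\mid v\in DF(\bx\for\by)(u),\ \|v\|\le1\}$.

We first rewrite Theorem~\ref{bld} as a restriction on the graphical derivative. The same reduction by projection is used for quasiregular curves in \cite{Pa}.

\begin{proposition}\label{dettest}
Let $f:\R^n\to\R^m$ be Lipschitz continuous around $\bx$. Let $P\in\R^{n\times m}$ and $Q\in\R^{n\times n}$ be such that the numbers $\det(PA+Q)$, $A\in\partial_Bf(\bx)$, are all positive or all negative. Then $Pv+Qu\ne0$ whenever $u\ne0$ and $v\in Df(\bx)(u)$.
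\end{proposition}

\begin{proof}
Changing the sign of the first rows of $P$ and $Q$ if necessary, we may assume that the determinants are positive. By compactness and \eqref{usc}, the function $h(x)=Pf(x)+Qx$ satisfies the assumptions of Theorem~\ref{bld}. Since $Pv+Qu\in Dh(\bx)(u)$, it remains to apply \eqref{rock} to $h$.
\end{proof}

In the plane, these restrictions confine the graphical derivative to the polyconvex Jacobian.

\begin{theorem}\label{mvt}
Let $f:\R^2\to\R^2$ be Lipschitz continuous around $\bx$. Then
\[
Df(\bx)(u)\subset\{Au\mid A\in\partial_\pc f(\bx)\}\quad\text{for every }u\in\R^2.
\]
\end{theorem}

\begin{proof}
Since $Df(\bx)(0)=\{0\}$, we may assume that $u\neq0$. Let $v\in Df(\bx)(u)$ and $\cK=\partial_Bf(\bx)$. Write $[a,b]$ for the determinant of the matrix with columns $a,b$, and choose $w$ with $[u,w]=1$. Then $\det A=[Au,Aw]$ for every $A$. Put
\[
N(A):=\big(Au-v,\ [Au-v,Aw]\big)\in\R^3.
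\]

Suppose that $0\notin\co N(\cK)$. By separation, there are $p\in\R^2$ and $\tau\in\R$ such that
\[
[Au-v,p]+\tau[Au-v,Aw]>0\quad\text{for all }A\in\cK.
\]
As $\cK$ is compact, we can arrange that $\tau\ne0$. Define $B$ by $Bu=v$ and $Bw=-p/\tau$. The inequality then reads $\tau\det(A-B)>0$. Proposition~\ref{dettest} with $P=I$ and $Q=-B$ gives $v\ne Bu$, a contradiction.

Hence $\sum\lambda_iN(A_i)=0$ for some $A_i\in\cK$ and convex coefficients $\lambda_i$. The matrix $A=\sum\lambda_iA_i$ satisfies $Au=v$ and
\[
\sum\lambda_i\det A_i=\sum\lambda_i[v,A_iw]=[Au,Aw]=\det A.
\]
Thus $A\in\cK^\pc$.
\end{proof}

This sharpens \cite[Corollary 3.2]{CDK} in the planar case.

\begin{corollary}\label{corsub}
Let $f:\R^2\to\R^2$ be Lipschitz continuous around $\bx$, let $F:\R^2\rightrightarrows\R^2$, and let $\by\in f(\bx)+F(\bx)$. Suppose that for every $A\in\partial_\pc f(\bx)$ the mapping $H_A$ in \eqref{HA} is strongly subregular at $\bx$ for $\by$. Then so is $f+F$, and
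\[
\subreg(f+F;\bx\for\by)\le\sup_{A\in\partial_\pc f(\bx)}\subreg(H_A;\bx\for\by).
\]
\end{corollary}

\begin{proof}
Let $w\in D(f+F)(\bx\for\by)(u)$, so that $\by+t_kw_k\in(f+F)(\bx+t_ku_k)$ with $t_k\downarrow0$ and $(u_k,w_k)\to(u,w)$. Along a subsequence, $v_k:=(f(\bx+t_ku_k)-f(\bx))/t_k$ converges to an element of $Df(\bx)(u)$. By Theorem~\ref{mvt}, the limit is $Au$ for some $A\in\partial_\pc f(\bx)$. Since
\[
\by+t_k(w_k-v_k+Au_k)\in H_A(\bx+t_ku_k),
\]
we get $w\in DH_A(\bx\for\by)(u)$. Both claims now follow from \eqref{rock} and the formula for the modulus.
\end{proof}

\section{Conditions for metric regularity}\label{secreg}

The dual estimate needs only the range space to be two-dimensional, and its proof does not use Theorem~\ref{bld}. For a Lipschitz function $\varphi$ with real values, $\partial\varphi(\bx)$ denotes the limiting subdifferential, that is, the set of limits of Fr\'echet subgradients at points tending to $\bx$.

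\begin{theorem}\label{coder}
Let $f:\R^n\to\R^2$ be Lipschitz continuous around $\bx$. Then
\[
\partial\langle y^*,f\rangle(\bx)\subset\{A^Ty^*\mid A\in\partial_\pc f(\bx)\}\quad\text{for every }y^*\in\R^2.
\]
\end{theorem}

\begin{proof}
The case $y^*=0$ is trivial. Otherwise, by \eqref{cov}, a linear change of coordinates in $\R^2$ reduces the claim to $y^*=(1,0)$. Write $f=(\varphi,\psi)$ and $\cK=\partial_Bf(\bx)$, and let $\xi\in\partial\varphi(\bx)$. For a matrix $A$ with rows $a,b$, put
\[
N(A):=\big(a-\xi,\ (a-\xi)\wedge b\big),\quad\text{where } a\wedge b=(a_ib_j-a_jb_i)_{i<j}.
\]
We claim that $0\in\co N(\cK)$.

Fix $\delta\in(0,1)$. Arbitrarily close to $\bx$ there are points at which $\varphi$ has a Fr\'echet subgradient within distance $\delta$ of $\xi$. Using \eqref{usc}, choose such a point $x_0$ and a radius $r>0$ so that, on $\ball_r(x_0)$, we have $d(\nabla f,\cK)\le\delta$ almost everywhere and
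\[
\theta(x):=\varphi(x)-\varphi(x_0)-\langle\xi,x-x_0\rangle+3\delta\|x-x_0\|\ \ge\ \delta\|x-x_0\|.
\]
The set $\Omega=\{x\in\ball_r(x_0)\mid\theta(x)<\delta r/2\}$ is open, contains $x_0$, and lies in $\ball_{r/2}(x_0)$. The Lipschitz function $\min\{\theta-\delta r/2,0\}$ on $\ball_r(x_0)$ vanishes near the boundary. Almost everywhere, its gradient equals $\nabla\theta$ in $\Omega$ and zero outside $\Omega$. Integration by parts, after mollifying $\psi$, gives
\[
\int_\Omega\nabla\theta\,dx=0\quad\text{and}\quad\int_\Omega\nabla\theta\wedge\nabla\psi\,dx=0.
\]
Since $\|\nabla\theta-(\nabla\varphi-\xi)\|\le3\delta$, the mean value of $N(\nabla f)$ over $\Omega$ is $O(\delta)$. This mean value is also within $O(\delta)$ of the compact set $\co N(\cK)$, with constants depending only on $\cK$ and $\xi$. Letting $\delta\downarrow0$ proves the claim.

So $\sum\lambda_kN(A_k)=0$ for some convex coefficients $\lambda_k$ and matrices $A_k\in\cK$ with rows $a^k,b^k$. The matrix $A=\sum\lambda_kA_k$ has the rows $\xi$ and $b=\sum\lambda_kb^k$, and $\sum\lambda_k\,a^k\wedge b^k=\xi\wedge b$. Hence $A\in\cK^\pc$ and $A^Ty^*=\xi$.
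\end{proof}

For mappings from $\R^n$ to $\R^2$, this sharpens the nonsmooth Lyusternik--Graves theorem of \cite{CDV}.

\begin{corollary}\label{correg}
Let $f:\R^n\to\R^2$ be Lipschitz continuous around $\bx$, let $F:\R^n\rightrightarrows\R^2$, and let $\by\in f(\bx)+F(\bx)$. Suppose that for every $A\in\partial_\pc f(\bx)$ the mapping $H_A$ in \eqref{HA} is metrically regular at $\bx$ for $\by$. Then so is $f+F$, and
\[
\reg(f+F;\bx\for\by)\le\sup_{A\in\partial_\pc f(\bx)}\reg(H_A;\bx\for\by).
\]
\end{corollary}

\begin{proof}
The graphs of $F$ and $f+F$ are locally closed at the relevant points, because that of $H_A$ is. Let $D^*$ denote the limiting coderivative. The scalarization formula and the sum rules \cite[9.24, 10.41, 10.43]{RW}, together with Theorem~\ref{coder}, give
\[
D^*(f+F)(\bx\for\by)(y^*)\subset\partial\langle y^*,f\rangle(\bx)+D^*F(\bx\for\by-f(\bx))(y^*)\subset\bigcup_{A\in\partial_\pc f(\bx)}D^*H_A(\bx\for\by)(y^*).
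\]
By Mordukhovich's criterion \cite[9.43]{RW}, a mapping $G$ with locally closed graph is metrically regular at $\bx$ for $\by$ exactly when $0\in D^*G(\bx\for\by)(y^*)$ implies $y^*=0$. Its modulus is then $\sup\{\|y^*\|\mid x^*\in D^*G(\bx\for\by)(y^*),\ \|x^*\|\le1\}$. Both claims follow.
\end{proof}

\begin{example}
Let $\varphi,\psi$ be Lipschitz functions on $\R^{2k}$ whose Poisson bracket
\[
\sum_{i=1}^k(\partial_i\varphi\,\partial_{k+i}\psi-\partial_{k+i}\varphi\,\partial_i\psi)
\]
is at least $1$ almost everywhere. The bracket is a sum of $2\times2$ minors of the Jacobian of $f=(\varphi,\psi)$. By Lemma~\ref{null}, every matrix in $\partial_\pc f(x)$ has rank two. Hence $f$ is metrically regular at every point.
\end{example}

\section{Counterexamples}\label{secex}

We call $f:\R^n\to\R^m$ \emph{self-similar} if $f(\rho x)=\rho f(x)$ for some $\rho\in(0,1)$ and all $x$. If such a function vanishes at a point $u\ne0$, it vanishes at $0$ and at every $\rho^ku$, so it is not strongly subregular at $0$.

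\subsection{From a double point to a nonisolated zero}

The next lemma reduces our task to the construction of a noninjective function that is linear at infinity.

\begin{lemma}\label{self}
Let $g:\R^n\to\R^m$ be Lipschitz continuous, with $\nabla g\in\cC$ almost everywhere for a compact set $\cC$, and let $g(x)=A_\infty x$ outside a bounded set. Suppose that $g(x^0)=g(x^1)$ for some $x^0\ne x^1$, that $g$ is smooth near $x^0$, and that $\nabla g(x^0)$ and $A_\infty$ lie in the same connected component $\cW$ of $\inT\cC$. Then there is a self-similar Lipschitz function $f:\R^n\to\R^m$ such that $f(x^1-x^0)=0$ and $\nabla f\in\cC$ almost everywhere. If $g$ is smooth, then $f$ is smooth away from the origin.
\end{lemma}

\begin{proof}
Put $u=x^1-x^0$ and replace $g$ by $g(x^0+\cdot)-g(x^0)$. Then $g(0)=g(u)=0$, and $g(x)=A_\infty x+b$ for large $\|x\|$, with a constant $b$. Let $A_1=\nabla g(0)$. Fix a smooth function $\chi$ that equals $1$ on $\ball_1(0)$ and $0$ outside $\ball_2(0)$. For $0<2r<\|u\|<R$, define
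\[
\tilde g(x)=g(x)-\big(1-\chi(x/R)\big)b-\chi(x/r)\big(g(x)-A_1x\big).
\]
This function equals $A_1x$ for $\|x\|\le r$, equals $g(x)$ for $2r\le\|x\|\le R$, and, if $R$ is large, equals $A_\infty x$ for $\|x\|\ge2R$. As $r\to0$ and $R\to\infty$,
\[
\sup_{\|x\|\le2r}\|\nabla\tilde g(x)-A_1\|\to0\quad\text{and}\quad\sup_{\|x\|\ge R}\|\nabla\tilde g(x)-A_\infty\|\to0.
\]
Fix $r$ and $R$ so that $\nabla\tilde g\in\cW$ on these two regions.

Since $\cW$ is open and connected, there is a smooth path $\Gamma:\R\to\cW$ with $\Gamma(s)=A_1$ for $s\le1$ and $\Gamma(s)=A_\infty$ for $s\ge2$. For $0<\|x\|\le r$, redefine
\[
\tilde g(x):=\Gamma\big(\tau\log(r/\|x\|)\big)x.
\]
Its Jacobian there is $\Gamma-\tau\Gamma'xx^T/\|x\|^2$, which lies in $\cW$ if $\tau>0$ is small. Now $\tilde g$ is Lipschitz, $\tilde g(u)=0$, and $\nabla\tilde g\in\cC$ almost everywhere. Moreover, $e(x):=\tilde g(x)-A_\infty x$ is supported in an annulus $r_1\le\|x\|\le2R$ with $0<r_1<r$. Put $\rho=r_1/(4R)$ and
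\[
f(x)=A_\infty x+\sum_{k\in\mathbb Z}\rho^ke(\rho^{-k}x).
\]
The terms of the sum have a common Lipschitz constant and are supported in pairwise disjoint annuli. Hence $f$ has all the stated properties.
\end{proof}

\subsection{Functions from $\R^2$ to $\R^3$}

Every linear combination of the $2\times2$ minors of $A\in\R^{3\times2}$ has the form $\det(PA)$. So, by Proposition~\ref{dettest}, no such combination can be positive on the Bouligand Jacobian of a counterexample. We obtain injectivity instead from a one-parameter family of quasiaffine inequalities, choosing the parameter according to the matrix being tested.

\begin{theorem}\label{ex23}
There is a self-similar Lipschitz function $f:\R^2\to\R^3$, smooth away from the origin, which vanishes at a nonzero point and for which $\partial_\pc f(0)$ consists of injective matrices.
\end{theorem}

\begin{proof}
Choose smooth compactly supported functions $\alpha,\vartheta,\beta,\chi$ on $\R$ and a constant $\lambda>0$, in the following order:
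\begin{itemize}
\item $\alpha$ is even, and $\alpha'(t)\ne0$ for $0<|t|<2$;
\item $\vartheta$ is odd, its support lies in $\{0<|t|<2\}$, and $\vartheta(1)=1$;
\item $\lambda$ is so large that $\lambda(\alpha')^2\ge|\vartheta'|$ on $\R$;
\item $\beta(t)=t$ for $|t|\le1$, and $\beta$ returns to zero so slowly that $\lambda\max(\alpha')^2\cdot\beta'\ge-1/4$ on $\R$;
\item $0\le\chi\le1$, with $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$.
\end{itemize}
For $\tau\in(0,1]$, define $\phi:\R^2\to\R^3$ by
\[
\phi_1=\alpha(x_1)\chi(\tau x_2),\qquad\phi_2=x_1-\vartheta(x_1)\chi(2x_2),\qquad\phi_3=\lambda\alpha'(x_1)\beta(x_2).
\]
This function is smooth, it is linear outside a bounded set, and $\phi(1,0)=\phi(-1,0)=(\alpha(1),0,0)$. Fix $S$, independent of $\tau$, with $S>\sup\|\nabla\phi\|$. For $s\in\R$, consider the quasiaffine function
\[
L_s(B)=B_{21}+B_{11}B_{32}-B_{12}B_{31}+sB_{12},\qquad B\in\R^{3\times2}.
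\]
We claim that, for small $\tau$,
\begin{equation}\label{Ls}
L_s(\nabla\phi(x))\ge3/4\quad\text{for all $x\in\R^2$ and $|s|\le S$}.
\end{equation}
Take $\tau$ so small that $\chi(\tau\,\cdot)=1$ near the support of $\beta$. If $x_2$ is in this support, then $\partial_2\phi_1=0$ and
\[
L_s(\nabla\phi)=1-\vartheta'(x_1)\chi(2x_2)+\lambda\alpha'(x_1)^2\beta'(x_2).
\]
For $|x_2|\le1$ this is at least $1$, by the choice of $\lambda$. For $|x_2|>1$ it is at least $3/4$, because $\chi(2x_2)=0$. If $x_2$ is outside the support of $\beta$, then $L_s(\nabla\phi)=1+s\tau\alpha(x_1)\chi'(\tau x_2)$, which is at least $3/4$ for small $\tau$. This proves \eqref{Ls}, and we fix such a $\tau$.

It follows that $\nabla\phi$ takes its values in the interior of the compact set
\[
\cC=\{B\mid\|B\|\le S\ \text{ and }\ L_s(B)\ge1/2\ \text{ for all }|s|\le S\}.
\]
This set is defined by convex and quasiaffine inequalities, so $\cC^\pc=\cC$. For $B\in\cC$ we may take $s=B_{31}$, which gives $B_{21}+B_{11}B_{32}\ge1/2$. In particular, $(B_{11},B_{21})\ne0$. Therefore the matrix
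\[
\mathcal T_\varepsilon(B)=\begin{pmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\\\varepsilon B_{31}&1+\varepsilon B_{32}\end{pmatrix}
\]
is injective for all $B\in\cC$ when $\varepsilon=0$. By compactness, the same is true for some $\varepsilon>0$. By \eqref{cov}, the set $\mathcal T_\varepsilon(\cC)$ equals its own polyconvex hull.

The smooth function $g=(\phi_1,\phi_2,x_2+\varepsilon\phi_3)$ is linear outside a bounded set and satisfies $g(1,0)=g(-1,0)$. Its Jacobians $\nabla g=\mathcal T_\varepsilon(\nabla\phi)$ form a connected subset of $\inT\mathcal T_\varepsilon(\cC)$. Lemma~\ref{self} provides the function $f$, and Lemma~\ref{null} gives $\partial_\pc f(0)\subset\mathcal T_\varepsilon(\cC)$.
\end{proof}

\subsection{Functions from $\R^3$ to $\R^3$}

Here a counterexample must reverse orientation on part of its domain. Along an ordinary fold, the two one-sided Jacobians differ by a matrix of rank one. The segment joining them then lies in the polyconvex hull and contains a singular matrix. We construct a fold for which the Jacobian on one side is an \emph{isolated} point of the hull, and then place the singular matrices in the resulting gap.

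Let $\sigma(B)$ denote the sum of the three principal $2\times2$ minors of $B\in\R^{3\times3}$. For a function $\phi:\R^3\to\R^3$,
\begin{equation}\label{sigma}
\sigma(\nabla\phi)=\det\nabla(\phi_1,\phi_2,x_3)+\det\nabla(\phi_1,x_2,\phi_3)+\det\nabla(x_1,\phi_2,\phi_3).
\end{equation}

\begin{proposition}\label{layer}
There are a Lipschitz function $\phi:\R^3\to\R^3$ and positive constants $c,R,r$ such that, with
\[
\cC=\{B\in\R^{3\times3}\mid\|B\|\le R,\ \sigma(B)\ge c,\ B_{33}\ge c\},
\]
the following hold:
\begin{itemize}
\item[\rm(a)] $\phi$ is linear outside a bounded set;
\item[\rm(b)] $\phi(x)=0$ whenever $\|x\|\le r$ and $x_3\ge0$;
\item[\rm(c)] $\nabla\phi\in\cC\cup\{0\}$ almost everywhere;
\item[\rm(d)] on the half-space $\{x_3<0\}$ the function $\phi$ is smooth, $\nabla\phi\in\inT\cC$, and $\phi_3(x)\le x_3/2$.
\end{itemize}
\end{proposition}

\begin{proof}
In the first two steps we work in auxiliary coordinates $y=(y',y_3)\in\R^2\times\R$. The operators $\nabla'$, $\dv'$ and $\Delta'$ act in $y'$ only, and $\Pi$ is the plane $\R^2\times\{0\}$.

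\medskip
\emph{Step 1. Oscillations along $\Pi$.}
Call a function $h$ on $\R^3$ \emph{dyadic} if it vanishes on $\Pi$, is smooth off $\Pi$, satisfies $h(2y)=2h(y)$, and is periodic in $y_1$ and in $y_2$ on the set $\{1/2<|y_3|<4\}$. Periodicity bounds $h$ and $\nabla h$ on $\{1\le|y_3|\le2\}$. By scaling, $\nabla h$ is bounded off $\Pi$ and $h=O(|y_3|)$. So every dyadic function is Lipschitz continuous on $\R^3$.

Choose a smooth function $\alpha$, supported in $\{1/2\le|t|\le2\}$, with $\sum_{k\in\mathbb Z}\alpha(2^kt)^3=1$ for $t\ne0$. To obtain one, take a smooth function that is positive for $1/2<|t|<2$ and zero elsewhere, and divide it by the cube root of the corresponding sum. Write $\alpha_k=\alpha(2^ky_3)$ and define, with sums over $k\in\mathbb Z$,
\begin{align*}
p&=\sum2^{-k}\alpha_k\sin(2^ky_2), & \zeta&=-4y_3\sum\alpha_k\cos(2^ky_1)\cos(2^ky_2),\\
q&=\sum2^{-k}\alpha_k\sin(2^ky_1), & \omega&=\sum4^{-k}\alpha_k\big(\cos(2^ky_1)-\cos(2^ky_2)\big).
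\end{align*}
The sums are locally finite off $\Pi$ and vanish on $\Pi$. The functions $p,q,\zeta$ are dyadic. We have $(p,q)=(\partial_2\omega,-\partial_1\omega)$ and $\omega(2y)=4\omega(y)$. Thus $\omega=O(y_3^2)$ and $\nabla\omega=O(|y_3|)$, so $\omega$ is locally Lipschitz.

Fix a smooth compactly supported function $\chi$ on $\R^3$ with $\chi=1$ on $\ball_3(0)$. Fix $\gamma>0$ so that $\gamma\chi\zeta$ has Lipschitz constant at most $1/2$. Off $\Pi$, consider
\[
J:=\det\nabla(p,q,y_3+\gamma\zeta)=\dv\big((y_3+\gamma\zeta)\,\nabla p\times\nabla q\big).
\]
When $y_3$ ranges over a compact subset of $\R\setminus\{0\}$, all functions here are trigonometric polynomials in $y'$ with a common period, a fixed finite set of frequencies, and coefficients smooth in $y_3$. Let $\langle\cdot\rangle$ denote the mean value in $y'$. The third component of $\nabla p\times\nabla q$ is
\[
-\partial_2p\,\partial_1q=-\Big(\sum_j\alpha_j\cos(2^jy_2)\Big)\Big(\sum_l\alpha_l\cos(2^ly_1)\Big).
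\]
It has mean zero. By orthogonality, its product with $\zeta$ has mean $y_3\sum\alpha_k^3=y_3$. Since derivatives in $y'$ have mean zero, we obtain
\[
\langle J\rangle=\frac{d}{dy_3}\big\langle-(y_3+\gamma\zeta)\,\partial_2p\,\partial_1q\big\rangle=\gamma.
\]

Consequently, for each $y_3\ne0$ there is a unique trigonometric polynomial $U(\cdot,y_3)$ of mean zero with $\Delta'U=\gamma-J$. It is obtained termwise, so it depends smoothly on $y_3$. From $J(2y)=J(y)$ and uniqueness we get $U(2y)=4U(y)$. Hence the field $Y:=\nabla'U$, extended by zero on $\Pi$, has dyadic components. It is therefore Lipschitz continuous, and
\begin{equation}\label{JY}
J+\dv'Y=\gamma\quad\text{off }\Pi.
\end{equation}

\medskip
\emph{Step 2. Localization.}
Put
\[
z=y_3+\gamma\chi\zeta,\qquad X=\big(\partial_2(\chi\omega),-\partial_1(\chi\omega)\big)=\chi\,(p,q)+\omega\,(\partial_2\chi,-\partial_1\chi).
\]
The field $X$ is Lipschitz, has compact support, vanishes on $\Pi$, and satisfies $\dv'X=0$. The function
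\[
\Theta=\det\nabla(X,z)+\dv'(\chi Y)
\]
is bounded off $\Pi$. By \eqref{JY}, it equals $\gamma$ where $\|y\|<3$.

Let $\mu$ be a smooth nondecreasing function with $\mu=0$ on $(-\infty,1]$ and $\mu=1$ on $[2,\infty)$. Then $\dv'(\mu(\|y\|)y')\ge2\mu(\|y\|)$. Take $\Lambda$ with $2\Lambda\ge\gamma+\sup|\Theta|$, and define the Lipschitz field
\[
Z=\chi Y+\Lambda\mu(\|y\|)y'.
\]
Considering the regions $\|y\|<3$ and $\|y\|\ge2$ separately, we find that $\det\nabla(X,z)+\dv'Z\ge\gamma$ off $\Pi$.

Now let $V=\varepsilon X+\varepsilon^2Z$. All gradients involved are bounded, so for a sufficiently small $\varepsilon>0$, which we fix,
\begin{equation}\label{V}
\det\nabla(V,z)+\dv'V=\varepsilon^2\big(\det\nabla(X,z)+\dv'Z\big)+O(\varepsilon^3)\ \ge\ \varepsilon^2\gamma/2\quad\text{off }\Pi.
\end{equation}
The field $V$ vanishes on the disc $\Pi\cap\ball_1(0)$ and equals $\varepsilon^2\Lambda y'$ outside a bounded set.

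\medskip
\emph{Step 3. Change of variables.}
The mapping $\Psi(y)=(y',z(y))$ differs from the identity by a function with Lipschitz constant at most $1/2$. Hence it is a bi-Lipschitz homeomorphism of $\R^3$. It is the identity on $\Pi$ and outside a bounded set. Off $\Pi$ we have $\det\nabla\Psi=\partial_3z\in[1/2,3/2]$, so $\Psi$ maps each of the two open half-spaces diffeomorphically onto itself. Define $\psi:\R^3\to\R^3$ by
\[
\psi(\Psi(y))=(V(y),y_3).
\]
Then $\psi$ is Lipschitz, smooth off $\Pi$, linear outside a bounded set, and zero on $\Pi\cap\ball_1(0)$.

Apply \eqref{sigma} to $\psi$ and substitute $x=\Psi(y)$. The chain rule gives
\begin{align*}
\sigma(\nabla\psi(x))\,\partial_3z(y)&=\det\nabla(V_1,V_2,z)+\det\nabla(V_1,y_2,y_3)+\det\nabla(y_1,V_2,y_3)\\
&=\det\nabla(V,z)+\dv'V.
\end{align*}
Also, $\partial_3\psi_3(x)=1/\partial_3z(y)$. In view of \eqref{V},
\begin{equation}\label{psi}
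\sigma(\nabla\psi)\ge\varepsilon^2\gamma/3\quad\text{and}\quad\partial_3\psi_3\ge2/3\quad\text{off }\Pi.
\end{equation}
Since $\psi_3=0$ on $\Pi$, we get $\psi_3(x)\le2x_3/3\le x_3/2$ for $x_3<0$.

\medskip
\emph{Step 4. Opening the disc to a lens.}
Let $h\ge0$ be a smooth function on $\R^3$, supported in the open unit ball, with $h(0)>0$ and $\sup\|\nabla h\|<1$. With $e_3=(0,0,1)$, put
\[
T(x)=x-\min\{\max\{x_3,0\},h(x)\}\,e_3\quad\text{and}\quad\phi=\psi\circ T.
\]
Then $\phi$ is Lipschitz and satisfies (a). The complement of the null set $\Pi\cup\{x_3=h(x)\}$ is the union of three open sets:
\begin{itemize}
\item On $\{x_3<0\}$ we have $\phi=\psi$.
\item On $\{0<x_3<h(x)\}$ we have $T(x)=(x_1,x_2,0)\in\Pi\cap\ball_1(0)$, so $\phi=0$. Since $h(0)>0$, this gives (b).
\item On $\{x_3>h(x)\}$ we have $T(x)=x-h(x)e_3\notin\Pi$ and $\nabla\phi(x)=\nabla\psi(T(x))\nabla T(x)$, where $\|\nabla T(x)-I\|=\|\nabla h(x)\|$.
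\end{itemize}
Choose $0<c<\min\{\varepsilon^2\gamma/3,\,2/3\}$ and $R>\sup\|\nabla\psi\|$. By \eqref{psi}, the Jacobians of $\psi$ off $\Pi$ lie in a compact subset of $\inT\cC$. This gives (d), and it gives (c) once $\sup\|\nabla h\|$ is taken small enough.
\end{proof}

\begin{theorem}\label{ex33}
There are a compact set $\cK=\cK^\pc$ of invertible $3\times3$ matrices and Lipschitz functions $g,f:\R^3\to\R^3$, whose polyconvex Jacobians at all points are contained in $\cK$, such that:
\begin{itemize}
\item[\rm(i)] $g(0)=0$ and $g$ maps a neighborhood of $0$ into $\R^2\times(-\infty,0]$, so $g$ is not metrically regular at $0$;
\item[\rm(ii)] $f$ is self-similar and vanishes at a nonzero point, so $f$ is not strongly subregular at $0$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\phi,c,R,r,\cC$ from Proposition~\ref{layer}, and let $\cC_0=\cC\cup\{0\}$. We first show that
\begin{equation}\label{gap}
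B\in\cC_0^\pc,\ B\ne0\quad\Longrightarrow\quad B_{33}\ge\frac{c^2}{3R^2}.
\end{equation}
Since $M(0)=0$, for such a matrix $B$ we have $M(B)\in t\co M(\cC)$ with some $t\in(0,1]$. Hence $\|B\|\le tR$, $\sigma(B)\ge tc$ and $B_{33}\ge tc$. Each $2\times2$ minor of $B$ is at most $\|B\|^2$, so
\[
tc\le\sigma(B)\le3t^2R^2.
\]
Thus $t\ge c/(3R^2)$, and \eqref{gap} follows. In particular, $\cC_0^\pc\setminus\{0\}$ is compact.

For $\eta\ge0$, put
\[
A_\eta=\diag(1,1,-\eta),\qquad E_\eta=\diag(\eta,\eta,1),\qquad\mathcal T_\eta(B)=A_\eta+E_\eta B.
\]
We have $\det\mathcal T_0(B)=B_{33}$. By \eqref{gap} and compactness, we can fix $\eta\in(0,1/2)$ such that $\det\mathcal T_\eta(B)>0$ for all nonzero $B\in\cC_0^\pc$. For the remaining matrix, $\det\mathcal T_\eta(0)=-\eta<0$. Therefore
\[
\cK:=\mathcal T_\eta(\cC_0^\pc)
\]
consists of invertible matrices. By \eqref{cov}, it is the polyconvex hull of $\mathcal T_\eta(\cC_0)$.

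Define $g(x)=A_\eta x+E_\eta\phi(x)$. By (c) and Lemma~\ref{null}, $\partial_\pc g(x)\subset\cK$ for all $x$. By (b) and (d),
\begin{equation}\label{fold}
g(x)=A_\eta x\ \text{ if }\|x\|\le r,\ x_3\ge0,\qquad g_3(x)\le(1/2-\eta)x_3<0\ \text{ if }x_3<0.
\end{equation}
So $g(0)=0$ and $g_3\le0$ on $\ball_r(0)$, which proves (i).

Let $x^0=-se_3$ with $s>0$, and let $x^1=A_\eta^{-1}g(x^0)$. By \eqref{fold}, the third coordinate of $x^1$ is positive, and $\|x^1\|\le r$ if $s$ is small. Then $x^1\ne x^0$ and $g(x^1)=g(x^0)$. By (a), $g$ agrees with a linear mapping $A_\infty$ outside a bounded set. By (d), the Jacobians of $g$ on $\{x_3<0\}$ form a connected subset of $\inT\mathcal T_\eta(\cC_0)$, and this subset contains both $\nabla g(x^0)$ and $A_\infty$. Lemma~\ref{self} yields a function $f$ as in (ii) with $\nabla f\in\mathcal T_\eta(\cC_0)$ almost everywhere. By Lemma~\ref{null}, $\partial_\pc f(x)\subset\cK$ for all $x$.
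\end{proof}

\subsection{Proof of Theorem~\ref{main}}

If $n=1$ or $m=1$, then $\partial_\pc f(\bx)=\partial_Cf(\bx)$ and Theorem~\ref{clarke} applies. The other positive cases are Corollaries~\ref{corsub} and \ref{correg} with $F\equiv0$.

For the negative cases, we extend a Lipschitz function $f$ to higher dimensions by
\[
\tilde f(x,x',x'')=(f(x),x',0),
\]
where any of the added blocks may be absent. Every matrix in $\partial_C\tilde f(0)$, and hence in $\partial_\pc\tilde f(0)$, acts as $(u,u',u'')\mapsto(Au,u',0)$. For matrices in $\partial_\pc\tilde f(0)$, \eqref{cov} shows that $A\in\partial_\pc f(0)$.

For (iii), omit $x''$. Use the function $f$ of Theorem~\ref{ex23} if $n=2<m$, and that of Theorem~\ref{ex33} if $3\le n\le m$. All matrices in $\partial_\pc\tilde f(0)$ are injective, and $0$ is not an isolated zero of $\tilde f$.

For (ii) with $3\le m\le n$, omit the zero block and use the function $g$ of Theorem~\ref{ex33}. All matrices in $\partial_\pc\tilde g(0)$ are surjective, and the third component of $\tilde g$ has a local maximum at $0$.

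For (i) with $n\ge2$, omit both $x''$ and the zero block, and use the classical winding map $z\mapsto z^2/|z|$ of the complex plane. Its Jacobian determinant equals $2$ almost everywhere, and hence also on the polyconvex Jacobian. The map is even, so it is not injective near $0$. \qed

\begin{remark}
For $n>m$ no matrix is injective, but the statement of Corollary~\ref{corsub} still makes sense. It is true for $m=1$ by \cite[Corollary 3.2]{CDK}. It is false for $m\ge3$. To see this, take $x\mapsto(f(x_1,x_2),0)$ with $f$ from Theorem~\ref{ex23}, and let $F(x)=\{0\}$ on the $(x_1,x_2)$-plane and $F(x)=\emptyset$ elsewhere. We do not know whether this set-valued statement holds for $m=2<n$.
\end{remark}

\section{Application to variational inequalities}\label{secvi}

Proposition~\ref{dettest} holds in every dimension. It is well suited to mappings $F$ whose graphical derivative is covered by finitely many subspaces, since a different determinant can be used for each subspace. Consider the variational inequality
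\begin{equation}\label{vi}
f(x)+N_C(x)\ni0,
\end{equation}
where $C\subset\R^n$ is a polyhedral convex set with normal cone mapping $N_C$. Let $\bx$ be a solution, and let $K=T_C(\bx)\cap[f(\bx)]^\perp$ be the critical cone, where $T_C(\bx)$ is the tangent cone. For each nonzero face $\Phi$ of $K$, let $Z_\Phi$ be a matrix whose columns form an orthonormal basis of the span of $\Phi$. Conditions in terms of the faces of $K$ appear in \cite{GO2}, among other places. The next one uses neither semismoothness nor any hull.

\begin{theorem}\label{thmvi}
Let $f:\R^n\to\R^n$ be Lipschitz continuous around a solution $\bx$ of \eqref{vi}. Suppose that for each nonzero face $\Phi$ of $K$ the numbers
\[
\det(Z_\Phi^TAZ_\Phi),\qquad A\in\partial_Bf(\bx),
\]
are all positive or all negative; the sign may depend on $\Phi$. Then $f+N_C$ is strongly subregular at $\bx$ for $0$.
\end{theorem}

\begin{proof}
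If not, then by \eqref{rock} there is $u\ne0$ with $0\in D(f+N_C)(\bx\for0)(u)$. Passing to a subsequence of difference quotients of $f$, as in the proof of Corollary~\ref{corsub}, we find $v\in Df(\bx)(u)$ with $-v\in DN_C(\bx\for{-f(\bx)})(u)$. By the reduction lemma \cite[Lemma 2E.4]{DR}, the set $\gph N_C-(\bx,-f(\bx))$ coincides with the cone $\gph N_K$ near the origin. Hence $-v\in N_K(u)$.

Let $\Phi$ be the face of $K$ that contains $u$ in its relative interior. Then $v$ is orthogonal to $\Phi$. For $P=Z_\Phi Z_\Phi^T$ and $Q=I-P$, we have
\[
Pv+Qu=0\quad\text{and}\quad\det(PA+Q)=\det(Z_\Phi^TAZ_\Phi).
\]
This contradicts Proposition~\ref{dettest}.
\end{proof}

For the complementarity problem, where $C=\R^n_+$, the determinants in Theorem~\ref{thmvi} are principal minors. In particular, the theorem applies when all matrices in $\partial_Bf(\bx)$ have positive principal minors.

\begin{example}
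Let $\beta$ be a smooth $2\pi$-periodic function with $\beta=2$ near $0$ and $\beta(s)\beta(s+\pi)=0$ for all $s$. Put
\[
\Gamma(s)=\begin{pmatrix}1&-\beta(s)\\-\beta(s+\pi)&1\end{pmatrix},\qquad f(x)=\Gamma(\tau\log\|x\|)\,x,\qquad f(0)=0,
\]
and take $C=\R^2_+$ and $\bx=0$. All principal minors of $\Gamma(s)$ equal $1$. The function $f$ is Lipschitz and is not differentiable at $0$. Elsewhere, $\nabla f=\Gamma+\tau\Gamma'xx^T/\|x\|^2$. So for small $\tau>0$, Theorem~\ref{thmvi} shows that $f+N_C$ is strongly subregular at $0$ for $0$.

On the other hand, $\partial_Cf(0)$ contains $A=(\Gamma(0)+\Gamma(\pi))/2$, which annihilates $(1,1)\in C$. The corresponding mapping $H_A$ is not strongly subregular, so \cite[Corollary 3.2]{CDK} does not apply. Nor does \cite[Corollary 3.6]{CDK}, because $\nabla f(x)x-f(x)=\tau\Gamma'(\tau\log\|x\|)x$ is not $o(\|x\|)$.
\end{example}

\end{document}
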